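\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\MP}{MP}
\DeclareMathOperator{\cost}{cost}
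\DeclareMathOperator{\code}{code}

\title{On the Collapse of Norm-based Generalization Bounds\\ for CNNs with Max Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the product of the induced $\ell_\infty$ norms of the layers gives almost no control over the capacity of a Convolutional Neural Network (CNN) that contains max pooling with stride one. Every function from binary images with $D$ pixels to $[-1,1]$ is computed exactly by a CNN with $3\times3$ kernels and $3\times3$ max pooling whose depth and product of norms are both at most $D^{1+o(1)}$. With average pooling, or with max pooling over disjoint windows, an architecture of polynomial depth needs a product of $2^{D/2}/\mathrm{poly}(D)$ for most Boolean functions. As a consequence, on every sample of $n$ well-separated images, the max-pooling networks of norm one have Rademacher complexity at least $(\log n)^{-1-o(1)}$, and the sample complexity of learning is exponential in the number of pixels already at nearly linear norm. The proof runs a variant of the sum-check protocol inside the network.
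\end{abstract}

\section{Introduction}

Norm-based bounds aim to explain the generalization of very wide networks by the size of their weights. For a CNN, the induced $\ell_\infty$ norm is a natural measure of size. It equals the largest $\ell_1$ norm of a filter, so it does not count the filters or the positions at which they are applied. Let $B$ be the product of these norms over all layers. With element-wise activations and average pooling, the Rademacher complexity on $n$ examples is at most $B/\sqrt n$ times a polynomial in the depth and the input dimension. \citet{Truong2022} pursued this approach with one contraction lemma for each type of layer, and reported non-vacuous bounds for two-class MNIST.

Max pooling is missing from the layers treated there. It has no parameters, it is $1$-Lipschitz in $\ell_\infty$, and it only compares the responses of a single filter at nearby positions. One might therefore expect it to cost another polynomial factor at worst. We show that this fails for the $3\times3$ max pooling with stride one that is used, for example, in Inception modules \citep{Szegedy2015}. With this layer, \emph{every} labelling of \emph{all} images has nearly linear norm and depth.

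\subsection{Related Papers}

Bounds in terms of the $\ell_1$ norms of incoming weights go back to \citet{Bartlett1998}. They were developed by \citet{KP2002}, \citet{BM2002} and \citet{Neyshabur2015}. For element-wise activations, \citet{Golowich2018} reduced the explicit dependence on the depth to a square root. Such bounds imply that typical functions need exponentially large norm; see \citet{Jiao2023} for Lipschitz and smooth functions. The path-norm bound of \citet{Gonon2024} covers max pooling, but the path norm adds up the entries of each window. It can thus exceed $B$ by the product of all window sizes.

With shared weights, max pooling is known to be cheap in several settings. It costs logarithmic factors in the one-hidden-layer networks of \citet{Vardi2022}; see also \citet{Behboodi2024}. The same is true in the deep bounds of \citet{Ledent2021}, which use norms that sum over the filters. \citet{Brutzkus2021} gave exponential lower bounds on the VC dimension of max-pooling networks with unconstrained weights. \citet{Anil2019} proved that networks of $\ell_\infty$ norm one approximate all $1$-Lipschitz functions if they may sort \emph{different} units. A pooling layer cannot do this, since it acts inside one channel. \citet{Nagarajan2019} studied a different limitation of uniform convergence, which concerns the classifiers found by gradient descent.

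Our proof uses the sum-check protocol of \citet{LFKN1992}. Interactive proofs are known to retrieve an entry of a huge table from a short random summary of it \citep{Raz2005,Cormode2011,Chakrabarti2015}. To reduce the memory of the protocol, we add an opposing player, as in the refereed games of \citet{Feige1997}, who may veto a few of the random challenges. We also use the known fact that zero padding reveals positions to a CNN \citep{Islam2020}.

\subsection{Contributions}

\begin{itemize}
\item Every bounded function of $m$ quantized pixels is computed by a max-pooling CNN of norm $m^{1+o(1)}$, with biases included in the norm (Theorem~\ref{thm:main}). This holds for $m=D$, on the original grid, and the depth $D^{1+o(1)}$ is then optimal up to the $o(1)$. Lipschitz functions of real-valued images are approximated with polynomial norm and depth (Theorem~\ref{thm:lip}).
\item If biases of polynomial size are allowed, norm $2+o(1)$ suffices for all Boolean functions of a constant fraction of the pixels. The constant $2$ is optimal for each non-monotone function (Theorem~\ref{thm:two}).
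\item On every well-separated sample, the trivial bound $B$ on the Rademacher complexity is tight up to a factor $(\log n)^{1+o(1)}$ (Corollary~\ref{cor:rad}). Every learning algorithm needs $2^{B^{1-o(1)}}$ examples, until this reaches the number of binary images (Corollary~\ref{cor:learn}).
\end{itemize}

\subsection{Other Notations}

We write $[k]=\{1,\dots,k\}$, and $\bbF_q$ is the field with $q$ elements. The indicator of a set $E$ is $\bone_E$, and $\bone$ is the constant function one. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\section{Representation by Min-Max-Average Programs}

We start from the standard algebraic fact behind the sum-check protocol.

\begin{lemma}\label{lem:ext}
Let $q$ be prime. Every function $Y:\{0,1\}^\ell\to\bbF_q$ extends uniquely to a polynomial $\tilde Y:\bbF_q^\ell\to\bbF_q$ of degree at most one in each variable. Two distinct affine functions on $\bbF_q$ agree in at most one point.
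\end{lemma}

The next definition lists the operations that a CNN can perform without multiplying its norm. Registers will correspond to positions, and branches to channels.

\begin{definition}[Programs]\label{def:prog}
A program has an input $\bb\in[0,1]^M$ and returns a vector $u\in[0,1]^S$ of \emph{registers}. The program of length $0$ returns an initial vector, which is zero unless specified. A program of length at most $t+1$ is obtained from programs of length at most $t$ by one instruction:
\begin{itemize}
\item \emph{load}: $u_i\leftarrow v$, where $v$ is a constant in $[0,1]$, or $b_k$, or $1-b_k$;
\item \emph{max} or \emph{min}: $u_i\leftarrow\max\{u_i,u_j\}$ or $u_i\leftarrow\min\{u_i,u_j\}$, where $i\ne j$;
\item \emph{average}: return a fixed convex combination of the vectors returned by finitely many programs.
\end{itemize}
A program is thus a finite tree, and its length is the height of the tree.
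\end{definition}

\begin{theorem}\label{thm:prog}
Let $M\ge1$ and $\eta\in(0,1/2]$. There is an integer $S\le 2^{C\sqrt{\log(M/\eta)}}$ such that every $G:\{0,1\}^M\to[0,1]$ has a program with $S$ registers and length at most $MS$ satisfying
\begin{align}
u_1=\eta+(1-\eta)G(\bb),\qquad\forall\,\bb\in\{0,1\}^M .
\end{align}
Moreover, $u_1\in[\eta,1]$ for all $\bb\in[0,1]^M$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:prog}.
\end{proof}

\begin{remark}
The difficulty is that branches can be joined only by averaging. If one could take the maximum of two branches, a disjunctive normal form would prove the theorem. Averaging the $2^M$ terms of that form instead shrinks the signal to $2^{-M}$. In our proof, a maximum is a message of the prover, an average is a random challenge, and a minimum is a veto. The signal shrinks only by the probability that the prover succeeds in cheating.
\end{remark}

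\section{Rademacher Complexity Bounds for CNNs with Max Pooling}

\subsection{The CNN Model}\label{sec:model}

Let $\Lambda=[N]^2$ and $D=N^2$. An image is a point $\bx\in[0,1]^\Lambda$. A \emph{channel} is a function $u:\Lambda\to\bbR$ that depends on $\bx$, and it is taken to be zero outside $\Lambda$. The input consists of the two channels $\bx$ and $\lambda\bone$, where $\lambda\ge1$. There are no separate biases, so every bias is paid for as a weight. Unless stated otherwise $\lambda=1$, as in \citet{Truong2022}.

A \emph{convolutional layer} computes
\begin{align}
u'_j(s)=\ReLU\bigg(\sum_{i}\sum_{e\in\{-1,0,1\}^2}W(j,i,e)\,u_{i}(s+e)\bigg),
\end{align}
and its norm is $\|\bW\|_\infty=\max_j\sum_{i,e}|W(j,i,e)|$. A \emph{max-pooling layer} replaces every channel $u$ by
\begin{align}
\MP(u)(s)=\max\{u(s'):s'\in\Lambda,\ \|s'-s\|_\infty\le1\}.
\end{align}
The last layer is dense. It returns $f(\bx)=\sum_{i,s}w(i,s)u_i(s)$ and has norm $\sum_{i,s}|w(i,s)|$. The \emph{norm of the network} is the product of the norms of its convolutional and dense layers.

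An \emph{architecture} $\calA$ is a sequence of layer types, and its length $L$ is the depth. The numbers of channels are finite but unrestricted. Let $\calF(\calA,B)$ be the set of functions computed by networks with architecture $\calA$ and norm at most $B$. For a sample $\bx_1,\dots,\bx_n$ and independent uniform signs $\eps_i$, set
\begin{align}
\calR_n(\calF)=\bbE\bigg[\sup_{f\in\calF}\bigg|\frac1n\sum_{i=1}^n\eps_if(\bx_i)\bigg|\bigg].
\end{align}

\subsection{Some Simulation Lemmas for CNNs}

It is convenient to track the norm channel by channel. The two input channels have \emph{cost} one. Pooling does not change costs, and
\begin{align}
\cost(u'_j)=\sum_{i,e}|W(j,i,e)|\cost(u_i),\qquad \cost(f)=\sum_{i,s}|w(i,s)|\cost(u_i).
\end{align}
The following is the usual rescaling argument \citep{Neyshabur2015}.

\begin{lemma}\label{lem:cost}
The cost of the output is at most the norm of the network. Conversely, the weights can be rescaled, without changing $f$, so that each convolutional layer has norm at most one and the dense layer has norm $\cost(f)$. In particular, $\calF(\calA,B)$ is convex.
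\end{lemma}
\begin{proof}
The first claim follows by induction on the layers. For the second, note that a channel of cost zero vanishes, so its weights can be set to zero. Divide every other channel by its cost. This is possible because $\ReLU$ and $\MP$ are positively homogeneous. For convexity, run the networks in parallel and combine them in the dense layer.
\end{proof}

For a multiple $h\le N$ of $4$, call the points of
\[
\Gamma_h=\{(4i+1,4j+1):0\le i,j<h/4\}
\]
\emph{sites}. We store all registers of a program in one channel, each at its own site.

\begin{lemma}[Simulation of Programs]\label{lem:sim}
Consider a program of length at most $t$ whose registers are sites in $\Gamma_h$. Suppose that some layer of a network contains the following channels:
\begin{itemize}
\item $\bone$, with cost $1/\lambda$;
\item $v\bone$, with cost at most $\nu$, for each input-dependent value $v$ that the program loads;
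\item a $[0,1]$-valued channel $u^0$ that holds the initial vector and vanishes at one further site.
\end{itemize}
After at most $Ch^2t$ more layers, whose types depend only on $h$ and $t$, the network holds the output of the program in a channel of cost at most
\begin{align}
\cost(u^0)+Ct\,(h^3/\lambda+\nu).
\end{align}
The channel $\bone$ remains available at the same cost.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sim}.
\end{proof}

A \emph{threshold of slope} $\kappa\ge1$ is a function $b(\bx)=\min\{1,\ReLU(\kappa(x_s-\tau))\}$, where $s\in\Lambda$ and $\tau\in[0,1]$. Let $\chi(M)=2^{C_0\sqrt{\log(2M)}}$, where $C_0$ is a sufficiently large absolute constant.

\begin{lemma}[Functions of Thresholds]\label{lem:bits}
Suppose that $N\ge\chi(M)$. There is an architecture $\calA$ of depth at most $3N+M\chi(M)$, depending only on $N$ and $M$, with the following property. For all thresholds $\bb=(b_1,\dots,b_M)$ of slope $\kappa$ and every $G:\{0,1\}^M\to[-1,1]$, some $f\in\calF(\calA,\kappa M\chi(M))$ satisfies $|f|\le1$ and
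\begin{align}
f(\bx)=G(\bb(\bx))\qquad\text{whenever }\bb(\bx)\in\{0,1\}^M.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bits}.
\end{proof}

\subsection{Every Function Has Small Norm}

Let $\calX_Q=\{0,1/Q,\dots,1\}^\Lambda$ be the set of images with $Q+1$ grey levels. Our main result is the following.

\begin{theorem}\label{thm:main}
For each integer $Q\ge1$ there are constants $C_Q,N_Q$ for which the following holds with
\begin{align}
\Phi(m)=m\,2^{C_Q\sqrt{\log(2m)}}=m^{1+o(1)}.
\end{align}
For $N\ge N_Q$ and $1\le m\le D$, there is an architecture $\calA_m$ of depth at most $3N+\Phi(m)$ such that every function $F:\calX_Q\to[-1,1]$ that depends on at most $m$ pixels agrees on $\calX_Q$ with a member of $\calF(\calA_m,\Phi(m))$. In particular, every function $F:\calX_Q\to[-1,1]$ is computed with norm and depth at most $D^{1+o(1)}$.
\end{theorem}
\begin{proof}
For each of the $m$ pixels, take the thresholds of slope $Q$ at $\tau=0,1/Q,\dots,(Q-1)/Q$. On $\calX_Q$ they take values in $\{0,1\}$ and determine the pixel. Apply Lemma~\ref{lem:bits} with $M=Qm$. Its hypothesis holds for large $N$, because $\chi(QN^2)=N^{o(1)}$.
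\end{proof}

\begin{theorem}\label{thm:lip}
Let $N$ be sufficiently large and $\delta\in[1/N,1]$. Every $F:[0,1]^\Lambda\to[-1,1]$ that is $1$-Lipschitz in $\ell_\infty$ is within uniform distance $\delta$ of a network of norm at most $D^{2+o(1)}\delta^{-3}$ and depth at most $D^{1+o(1)}\delta^{-1}$.
\end{theorem}
\begin{proof}
Let $Q=\lceil2/\delta\rceil$, $H=\lceil4D/\delta\rceil$ and $\kappa=QH$. For $0\le j<H$, cut every coordinate at the points $\tau_{j,t}=t/Q+j/\kappa$, $0\le t<Q$. This partitions the cube into cells of diameter at most $1/Q$. The corresponding $QD$ thresholds of slope $\kappa$ identify the cell of $\bx$ whenever they all lie in $\{0,1\}$. Lemma~\ref{lem:bits} gives a network $f_j$, with $|f_j|\le1$, that returns in this case the value of $F$ at a fixed point of the cell.

The intervals $(\tau_{j,t},\tau_{j,t}+1/\kappa)$ are pairwise disjoint. Hence, for each $\bx$, at most $D$ indices $j$ have a threshold outside $\{0,1\}$. The average of the $f_j$ is therefore within $1/Q+2D/H\le\delta$ of $F$. By Lemma~\ref{lem:cost}, it has norm at most $\kappa QD\chi(QD)$.
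\end{proof}

Biases are often left out of the norm. In our model this corresponds to a large $\lambda$, and a polynomial value is enough to make the norm constant.

\begin{theorem}\label{thm:two}
Let $N$ be sufficiently large, $\lambda=N^7$ and $J=\{(8i+1,8j+1):0\le i,j<\lfloor N/8\rfloor\}$. There is an architecture of depth at most $CN^5$ that computes every $F:\{0,1\}^\Lambda\to\{0,1\}$ depending only on the pixels in $J$ with norm at most $2+C/N$. If $F$ is neither non-decreasing nor non-increasing, then every network that computes $F$ has norm at least $2$, for any depth and any $\lambda$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\begin{remark}\label{rem:act}
In the networks of Theorems~\ref{thm:main} and~\ref{thm:lip}, the activation is applied only to non-negative numbers. Both theorems therefore hold for every $\sigma$ with $\sigma(t)=t$ for $t\ge0$, including Leaky ReLU and the identity. Suppose instead that $\sigma(0)=0$ and $\sigma'(0)=1$, as for $\tanh$. Multiply the first layer by $\xi>0$ and the last by $1/\xi$. The norm is unchanged, and $\sigma(\xi t)/\xi\to t$ uniformly on bounded sets as $\xi\to0$. Thus the two theorems hold for these activations up to an arbitrarily small error.
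\end{remark}

\subsection{Lower Bounds on the Rademacher Complexity}

\begin{corollary}\label{cor:rad}
Let $N\ge N_Q$, and let $\bx_1,\dots,\bx_n\in\calX_Q$ have distinct restrictions to some set of at most $m$ pixels. Then
\begin{align}
\frac{B}{\Phi(m)}\le\calR_n(\calF(\calA_m,B))\le B.\label{eq:radlow}
\end{align}
If $n\ge2$ and any two of the images differ in at least $\theta D$ pixels, where $\theta>0$, one may take $m=\min\{D,\lceil2\theta^{-1}\log n\rceil\}$. For fixed $\theta$ and $Q$, this gives
\begin{align}
\calR_n(\calF(\calA_m,B))\ge B\,(\log n)^{-1-o(1)}.
\end{align}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, every sign vector is fitted exactly with norm $\Phi(m)$. Rescaling the dense layer gives the lower bound. The upper bound holds because $|f|\le B$. For the second claim, draw $\lceil2\theta^{-1}\log n\rceil$ pixels independently and uniformly. A given pair of images agrees on all of them with probability at most $n^{-2}$, so some draw separates every pair.
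\end{proof}

\section{Generalization Bounds for CNNs with Max Pooling}

The failure is not specific to Rademacher complexity. Let $Q=1$, $N\ge N_1$ and $m\le D$. Let $\bx$ be uniform on $\{0,1\}^\Lambda$, and fix a set of $m$ pixels. A \emph{target} is a function of these pixels with values in $\{-1,1\}$. By Theorem~\ref{thm:main}, each target is realized in $\calF(\calA_m,\Phi(m))$ with margin one.

\begin{corollary}\label{cor:learn}
The following statements hold for every sample size $n$.
\begin{itemize}
\item For every target and every training set labelled by it, some $f\in\calF(\calA_m,\Phi(m))$ classifies the training set with margin one and has test error at least $1-n2^{-m}$.
\item For every learning algorithm, there is a target on which its expected test error is at least $\frac12(1-n2^{-m})$.
\end{itemize}
\end{corollary}
\begin{proof}
The training set contains at most $n$ of the $2^m$ equally likely patterns on the chosen pixels. For the first claim, apply Theorem~\ref{thm:main} to the function that equals the target on these patterns and has the opposite sign on the others. For the second, choose the target uniformly at random. Its value on an unseen pattern is a fair sign that is independent of the training data.
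\end{proof}

Thus, at norm $B=\Phi(m)$, reaching expected error below $1/4$ requires more than $2^{m-1}=2^{B^{1-o(1)}}$ examples. At $m=D$ this is half of all binary images.

\section{Comparison with Known Upper Bounds}

For element-wise activations, and hence for average pooling, \citet[Theorem 2]{Golowich2018} prove
\begin{align}
\calR_n(\calF)=O\Big(B\sqrt{(L+\log D)/n}\Big).
\end{align}
For ReLU networks with average pooling, \citet{Truong2022} states a bound of order $B\sqrt{D/n}$. Now take all $n=2^D$ binary images as the sample in \eqref{eq:radlow}. Any bound $B\Psi/\sqrt n$ that is valid for the architecture $\calA_D$ must have $\Psi\ge2^{D/2}/\Phi(D)$, although the depth is at most $D^{1+o(1)}$. Therefore neither bound extends to max pooling with stride one, even after multiplication by a polynomial in $B$, $L$ and $D$.

The stride is essential. To see this, enlarge the model by allowing average-pooling and max-pooling layers with arbitrary windows, fixed by the architecture, that may shrink the grid. The next bound follows from the standard Gaussian comparison argument \citep{BM2002}; see also \citet{Maurer2016}.

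\begin{proposition}\label{prop:upper}
Let $K$ be the product, over the max-pooling layers of $\calA$, of their largest window sizes. For every sample,
\begin{align}
\calR_n(\calF(\calA,B))\le\frac{4B\lambda\big(L\sqrt K+\sqrt{\log(2D)}\big)}{\sqrt n}.
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

If $\calF(\calA,B)$ realizes at least half of the functions $\{0,1\}^\Lambda\to\{-1,1\}$, its complexity on all binary images is at least $1/2$. Hence
\begin{align}
B\lambda\ge\frac{2^{D/2}}{8\big(L\sqrt K+\sqrt{\log(2D)}\big)}.\label{eq:normlow}
\end{align}
For average pooling $K=1$, and for max pooling over disjoint windows of equal size $K\le D$. In both cases, polynomial depth forces exponential norm. For stride one $K\le9^L$, so \eqref{eq:normlow} shows that polynomial norm forces $L\ge cD$. The depth in Theorem~\ref{thm:main} is therefore nearly optimal for $m=D$.

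Our results have three limitations. First, they are asymptotic, and the constant $N_Q$ in our proof is very large. Second, the networks have up to $2^{O(m\log(2m))}$ channels for fixed $Q$. The results thus do not rule out bounds that depend on the width, on Frobenius norms or on the training algorithm. Third, for $\lambda=1$ we do not know whether the norm $m^{1+o(1)}$ can be reduced.

\begin{thebibliography}{99}

\bibitem[Anil et~al.(2019)]{Anil2019}
C.~Anil, J.~Lucas, and R.~Grosse. Sorting out Lipschitz function approximation. In \emph{ICML}, 2019.

\bibitem[Bartlett(1998)]{Bartlett1998}
P.~L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. \emph{IEEE Transactions on Information Theory}, 44(2):525--536, 1998.

\bibitem[Bartlett and Mendelson(2002)]{BM2002}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482, 2002.

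\bibitem[Behboodi and Cesa(2024)]{Behboodi2024}
A.~Behboodi and G.~Cesa. On the sample complexity of one hidden layer networks with equivariance, locality and weight sharing. arXiv:2411.14288, 2024.

\bibitem[Brutzkus and Globerson(2021)]{Brutzkus2021}
A.~Brutzkus and A.~Globerson. An optimization and generalization analysis for max-pooling networks. In \emph{UAI}, 2021.

\bibitem[Chakrabarti et~al.(2015)]{Chakrabarti2015}
A.~Chakrabarti, G.~Cormode, A.~McGregor, J.~Thaler, and S.~Venkatasubramanian. Verifiable stream computation and Arthur--Merlin communication. In \emph{CCC}, 2015.

\bibitem[Cormode et~al.(2011)]{Cormode2011}
G.~Cormode, J.~Thaler, and K.~Yi. Verifying computations with streaming interactive proofs. \emph{Proceedings of the VLDB Endowment}, 5(1):25--36, 2011.

\bibitem[Feige and Kilian(1997)]{Feige1997}
U.~Feige and J.~Kilian. Making games short. In \emph{STOC}, 1997.

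\bibitem[Golowich et~al.(2018)]{Golowich2018}
N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018. arXiv:1712.06541.

\bibitem[Gonon et~al.(2024)]{Gonon2024}
A.~Gonon, N.~Brisebarre, E.~Riccietti, and R.~Gribonval. A path-norm toolkit for modern networks: consequences, promises and challenges. In \emph{ICLR}, 2024.

\bibitem[Islam et~al.(2020)]{Islam2020}
M.~A. Islam, S.~Jia, and N.~D.~B. Bruce. How much position information do convolutional neural networks encode? In \emph{ICLR}, 2020.

\bibitem[Jiao et~al.(2023)]{Jiao2023}
Y.~Jiao, Y.~Wang, and Y.~Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. \emph{Applied and Computational Harmonic Analysis}, 65:249--278, 2023.

\bibitem[Koltchinskii and Panchenko(2002)]{KP2002}
V.~Koltchinskii and D.~Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{The Annals of Statistics}, 30(1):1--50, 2002.

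\bibitem[Ledent et~al.(2021)]{Ledent2021}
A.~Ledent, W.~Mustafa, Y.~Lei, and M.~Kloft. Norm-based generalisation bounds for multi-class convolutional neural networks. In \emph{AAAI}, 2021. arXiv:1905.12430.

\bibitem[Lund et~al.(1992)]{LFKN1992}
C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{Journal of the ACM}, 39(4):859--868, 1992.

\bibitem[Maurer(2016)]{Maurer2016}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.

\bibitem[Nagarajan and Kolter(2019)]{Nagarajan2019}
V.~Nagarajan and J.~Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. In \emph{NeurIPS}, 2019.

\bibitem[Neyshabur et~al.(2015)]{Neyshabur2015}
B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem[Raz(2005)]{Raz2005}
R.~Raz. Quantum information and the PCP theorem. In \emph{FOCS}, 2005.

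\bibitem[Szegedy et~al.(2015)]{Szegedy2015}
C.~Szegedy et al. Going deeper with convolutions. In \emph{CVPR}, 2015.

\bibitem[Truong(2022)]{Truong2022}
L.~V. Truong. On Rademacher complexity-based generalization bounds for deep learning. arXiv:2208.04284, 2022.

\bibitem[Vardi et~al.(2022)]{Vardi2022}
G.~Vardi, O.~Shamir, and N.~Srebro. The sample complexity of one-hidden-layer neural networks. In \emph{NeurIPS}, 2022.

\bibitem[Vershynin(2018)]{Vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:prog}}\label{app:prog}

Every $G$ is a convex combination of $\{0,1\}$-valued functions. At the price of one final average, we may assume that $G$ is $\{0,1\}$-valued.

\paragraph{Parameters.}
Set
\begin{align}
R=\Big\lceil\sqrt{\log_2(M/\eta)}\Big\rceil,\qquad \ell=5R,\qquad T=\ell+R,
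\end{align}
and choose a prime $q$ with $17\cdot2^R\le q\le34\cdot2^R$. We have $\binom T\ell=\binom TR\le(6e)^R\le17^R$. We also have $\binom T\ell\le2^{\ell-1}$: for $R=1$ this reads $6\le16$, and for $R\ge2$ it follows from $17^R\le32^R/2$. Fix an injection $\code$ from the $\ell$-element subsets of $[T]$ into $\{0,1\}^{\ell-1}$.

Let $\pi(j,v)$ be the probability that a binomial random variable with parameters $(j,1/q)$ exceeds $v$. Then $\pi(j,-1)=1$, $\pi(j,j)=0$, and
\begin{align}
\pi(j,v)=\Big(1-\frac1q\Big)\pi(j-1,v)+\frac1q\,\pi(j-1,v-1),\qquad j\ge1,\ v\ge0.\label{eq:bin}
\end{align}
By the union bound,
\begin{align}
\zeta:=\pi(T,R)\le\binom TRq^{-R}\le2^{-R^2}\le\eta/M.\label{eq:zeta}
\end{align}

\paragraph{The induction hypothesis.}
A \emph{table of order $k$} is a function $Y:\{0,1\}^{\ell-1}\times\{0,1\}^k\to\bbF_q$. For every table of order $k\le M$, we construct an array $U_Y(w,z)\in[0,1]$, indexed by $w\in\{0,1\}^{\ell-1}$ and $z\in\bbF_q$. It depends on $\bb$, and for $\bb\in\{0,1\}^M$ it satisfies
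\begin{align}
U_Y(w,z)=1\ \text{ if } z=Y(w,b_k,\dots,b_1),\qquad U_Y(w,z)\le k\zeta\ \text{ otherwise}.\label{eq:inv}
\end{align}
For $k=0$, let $U_Y(w,z)$ be the indicator of $z=Y(w)$.

\paragraph{Construction of the arrays.}
Let $Y$ have order $k\ge1$. Group its first $\ell$ arguments into $p=(w,b_k)$, and let $\tilde Y$ be its extension in $p$ given by Lemma~\ref{lem:ext}. For a sequence $\rho$ and a set $A$ of indices, $\rho_A$ denotes the subsequence indexed by $A$. For each $\rho\in\bbF_q^T$, define a table of order $k-1$ by
\begin{align}
Y_\rho(\code(A),y)=\tilde Y(\rho_A,y),\qquad A\subset[T],\ |A|=\ell,\ y\in\{0,1\}^{k-1},
\end{align}
and set its other entries to zero.

For $0\le t\le T$, let
\[
\calI_t=\{A\subset[t]:|A|\le\ell,\ t-|A|\le R\}.
\]
The set $A$ records which of the first $t$ challenges were accepted; the others were vetoed. We define $V_\rho(p,A,z)$ for $\rho\in\bbF_q^t$, $p\in\{0,1\}^\ell$, $A\in\calI_t$ and $z\in\bbF_q$, by downward recursion on $t$. If $t=T$, then $|A|=\ell$, and we put
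\begin{align}
V_\rho(p,A,z)=U_{Y_\rho}(\code(A),z).\label{eq:end}
\end{align}
If $t<T$, write $\rho r$ for $\rho$ followed by $r$, and put
\begin{align}
V_\rho(p,A,z)=\max_{a\in\bbF_q}\frac1q\sum_{r\in\bbF_q}\min\Big\{V_{\rho r}(p,A,z),\
V_{\rho r}\big(p,A\cup\{t+1\},z+a(r-p_{|A|+1})\big)\Big\}.\label{eq:rec}
\end{align}
A term of the minimum is omitted if its set is not in $\calI_{t+1}$. At least one term remains, because $t<\ell+R$. Finally, with $V_\emptyset$ denoting the array for $t=0$, put
\begin{align}
U_Y(w,z)=\max\Big\{\min\big\{1-b_k,V_\emptyset((w,0),\emptyset,z)\big\},\ \min\big\{b_k,V_\emptyset((w,1),\emptyset,z)\big\}\Big\}.\label{eq:sel}
\end{align}

\paragraph{Verification of \eqref{eq:inv}.}
Fix $\bb\in\{0,1\}^M$ and let $y=(b_{k-1},\dots,b_1)$. Call a tuple $(\rho,p,A,z)$ \emph{true} if
\[
z=\tilde Y(\rho_A,p_{|A|+1},\dots,p_\ell,y),
\]
and \emph{false} otherwise. Let $v=R-(t-|A|)$ be the number of unused vetoes. We claim that
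\begin{align}
V_\rho(p,A,z)&=1&&\text{for true tuples},\label{eq:true}\\
V_\rho(p,A,z)&\le(k-1)\zeta+\pi(T-t,v)&&\text{for false tuples}.\label{eq:false}
\end{align}
For $t=T$, this is \eqref{eq:inv} for the tables $Y_\rho$. Let $t<T$ and assume the claim for $t+1$. Note that $(\rho r,p,A,z)$ has the same truth value as $(\rho,p,A,z)$.

Suppose first that $|A|=\ell$. Only the first term of the minimum in \eqref{eq:rec} is present. Moreover $v=T-t$, so the $\pi$-term vanishes both at $t$ and at $t+1$. The claim follows.

Suppose now that $i=|A|<\ell$. The second term is present, and its tuple has $v$ unused vetoes. Consider the affine functions
\[
\varphi(r)=\tilde Y(\rho_A,r,p_{i+2},\dots,p_\ell,y),\qquad \psi_a(r)=z+a(r-p_{i+1}).
\]
The current tuple is true exactly when $\psi_a(p_{i+1})=\varphi(p_{i+1})$. The tuple in the second term is true exactly when $\psi_a(r)=\varphi(r)$.

If the current tuple is true, let $a$ be the slope of $\varphi$. Then $\psi_a=\varphi$, all tuples on the right of \eqref{eq:rec} are true, and \eqref{eq:true} follows.

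If the current tuple is false, then $\psi_a\ne\varphi$ for every $a$. Fix $a$. By Lemma~\ref{lem:ext}, there is an $r_0$ such that the second tuple is false for all $r\ne r_0$. For these $r$, the minimum is at most $(k-1)\zeta+\pi(T-t-1,v)$. For $r=r_0$, it is at most $(k-1)\zeta+\pi(T-t-1,v-1)$. Indeed, if $v\ge1$ then the first term is present and its tuple is false, and if $v=0$ then this bound is at least one. Averaging over $r$ and using \eqref{eq:bin} gives \eqref{eq:false}.

At $t=0$ we have $\pi(T,R)=\zeta$, and \eqref{eq:sel} selects $p=(w,b_k)$. This proves \eqref{eq:inv}.

Apply the construction to $Y(w,b_M,\dots,b_1)=G(\bb)$. By \eqref{eq:zeta} and \eqref{eq:inv}, the number $\max\{\eta,U_Y(\mathbf 0,1)\}$ equals $\eta+(1-\eta)G(\bb)$ on $\{0,1\}^M$. It lies in $[\eta,1]$ for every $\bb\in[0,1]^M$.

\paragraph{Registers and length.}
Let $S_0=2^{\ell+T}q^2$. Use two banks of $S_0$ registers and one spare register. An array for a table of order $0$ consists of constants. Each of \eqref{eq:end} and \eqref{eq:sel} takes $O(S_0)$ instructions, since a copy is a load of $0$ followed by a max.

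To evaluate \eqref{eq:rec}, take one branch for each $r$, holding $V_{\rho r}$ in the first bank. Write the minima into the second bank, at locations that depend only on $(p,A,z,a)$. Average the $q$ branches, and then write the maxima over $a$ into the first bank. This adds $O(S_0)$ to the length. None of the instructions is chosen according to $\bb$, which enters only through the loads in \eqref{eq:sel}. The total length is $O(MTS_0)$, so we can take $S=O(TS_0)=2^{O(R)}$. \qed

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

Write $\Gamma=\Gamma_h$. A convolutional layer can copy a non-negative channel, or shift it by one step, without changing its cost. Pooling fixes spatially constant channels. Hence $\bone$ and the channels $v\bone$ can be carried through all layers.

\paragraph{Masks.}
Because of the zero padding, shifting $\bone$ by $(i-1,j-1)$ gives the indicator $I_{i,j}$ of $\{s\in\Lambda:s_1\ge i,\ s_2\ge j\}$. All $I_{i,j}$ with $i,j\le h+1$ are available after $h$ convolutional layers, and
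\begin{align}
\bone_{\{(i,j)\}}=I_{i,j}-I_{i+1,j}-I_{i,j+1}+I_{i+1,j+1}.\label{eq:mask}
\end{align}
The next layer can therefore use $\bone_E$, for any $E\subset[h]^2$, at cost at most $4h^2/\lambda$. Starting from $v\bone$ instead of $\bone$, it can use $v\bone_{\{s\}}$ at cost $4\cost(v\bone)$.

\paragraph{Blocks.}
For a $[0,1]$-valued channel $u$, let
\begin{align}
P_E(u)=\MP(u+\bone_E)-\MP(\bone_E).
\end{align}
If the window centred at $s$ meets $E$, then $P_E(u)(s)$ is the maximum of $u$ over the points of $E$ in the window. Otherwise it is the maximum over the whole window. In particular, $P_E(u)$ is $[0,1]$-valued, and $P_\Gamma(u)=u$ on $\Gamma$.

A \emph{block} consists of $h+1$ convolutional layers, one pooling layer and one more convolutional layer. It can compute $P_E(\tilde u)$, where $\tilde u$ is any of the following: $u$; $\bone-u$; a convex combination of $[0,1]$-valued channels; or $u+v\bone_{\{s\}}$, provided that $u(s)=0$. The cost increases by $O(h^2/\lambda)$, and in the last case by at most $4\nu$ more. For a convex combination, the increase is measured from the largest of the costs.

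\paragraph{The max instruction.}
Let $s\ne s'$ be sites. We replace $u(s)$ by $\max\{u(s),u(s')\}$ as follows. Call a point of $[h]^2$ \emph{free} if one of its coordinates is $3$ modulo $4$. A free point is at $\ell_\infty$ distance at least $2$ from every site. Choose a walk $y_1,\dots,y_r$ of adjacent points with
\[
y_1=s'+(1,0),\quad y_2=s'+(2,0),\quad y_{r-1}=s+(2,0),\quad y_r=s+(1,0),
\]
such that $y_2,\dots,y_{r-1}$ are free. By following a row, then column $3$, and then another row, we can ensure $r\le3h+2$.

Apply $P_E$ successively with $E=\Gamma,\ \Gamma\cup\{y_1\},\dots,\Gamma\cup\{y_r\}$. The first step copies $u(s')$ to $y_1$. For $i\le r-2$, the step with $\Gamma\cup\{y_i\}$ copies this value from $y_i$ to $y_{i+1}$. The next step puts $\max\{u(s),u(s')\}$ at $y_r$, and the last step puts it at $s$. The only other site whose window meets the walk is $s'$, and the value it sees at $y_1$ is its own. Thus no other site changes.

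\paragraph{The other instructions.}
For a min, apply $u\mapsto P_\Gamma(\bone-u)$ before and after a max. To load $v$ at $s$, first take the min with the reserved site that holds $0$, and then apply $u\mapsto P_\Gamma(u+v\bone_{\{s\}})$. An average is a single block with $E=\Gamma$.

Each instruction takes $O(h)$ blocks. Run the branches of the program in separate channels, and insert idle blocks $u\mapsto P_\Gamma(u)$ so that all instructions and all branches take the same time. This gives $O(ht)$ blocks of $h+3$ layers, and the stated bounds follow. Every number passed to the activation is non-negative. \qed

\section{Proof of Lemma~\ref{lem:bits}}\label{app:bits}

Fix a pixel $s$. Shift the image so that $s$ moves to $(1,1)$, and then shift it by $(N-1,N-1)$. All other pixels leave the grid, so after $2N-2$ layers we have $x_s\bone_{\{(N,N)\}}$ at cost one. In the same way we obtain $\bone_{\{(N,N)\}}$. For any $\tau\in[0,2]$, one more layer forms
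\[
x_s\bone_{\{(N,N)\}}+\tau\bone_{\{(N-1,N)\}}.
\]
After $N$ pooling layers this becomes the constant channel $\max\{x_s,\tau\}\bone$, of cost at most $3$. We have
\begin{align}
\min\{1,\ReLU(\kappa(x_s-\tau))\}=1+\kappa\big(\max\{x_s,\tau\}-\max\{x_s,\tau+1/\kappa\}\big).
\end{align}
Hence layer $3N$ can hold all the channels $b_k(\bx)\bone$ and $(1-b_k(\bx))\bone$, each of cost at most $7\kappa$, together with $\bone$ and $u^0=0$.

Apply Theorem~\ref{thm:prog} to $(1+G)/2$ with $\eta=1/2$. Simulate the resulting program by Lemma~\ref{lem:sim} with $h=4\lceil\sqrt{S+1}\rceil$. If $C_0$ is large enough, then $h\le\chi(M)\le N$. The dense layer returns $4u_1-3$, which lies in $[-1,1]$ and equals $G(\bb(\bx))$ whenever $\bb(\bx)\in\{0,1\}^M$. The depth is at most $3N+Ch^2MS$, and the cost is at most $CMS(h^3+\kappa)$. Since $S\le2^{C\sqrt{\log(2M)}}$, the result follows from Lemma~\ref{lem:cost}. \qed

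\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

For the upper bound, we read the image only once and keep it in the registers. Let $h=8\lfloor N/8\rfloor$ and $M=|J|$, so that $|\Gamma_h|=4M$. By \eqref{eq:mask}, $O(N)$ layers produce
\[
\bx\bone_J=\ReLU(\bx-\bone+\bone_J)\qquad\text{and}\qquad(\bone-\bx)\bone_J=\ReLU(\bone_J-\bx).
\]
Shift the second channel by $(0,4)$ and add it to the first. The resulting channel $u^0$ is $[0,1]$-valued and has cost $2+O(N^2/\lambda)$. It stores $x_s$ and $1-x_s$, for $s\in J$, at $2M$ sites, and it vanishes at the other $2M$ sites.

Apply Theorem~\ref{thm:prog} to $F$ with $\eta=1/N$. For large $N$ we have $S\le N<2M$, so the registers and the reserved site fit among the empty sites. Replace every load of $b_k$ or $1-b_k$ by a load of $0$ followed by a max with the appropriate storage site. The storage sites hold the same values in all branches, so averages preserve them. The new program has length at most $2MS\le N^3$ and loads only constants. Lemma~\ref{lem:sim}, with $\nu=0$, gives depth $O(N^5)$ and cost $2+O(N^6/\lambda)$. The dense layer returns $(u_1-\eta)/(1-\eta)=F(\bx)$ at cost $2+O(1/N)$, and Lemma~\ref{lem:cost} applies.

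For the lower bound, we show that each channel $u$ has numbers $\alpha,\beta\ge0$ with $\alpha+\beta\le\cost(u)$ such that
\begin{align}
-\beta\le u(s;\bx')-u(s;\bx)\le\alpha
\end{align}
for all positions $s$ and all images with $\bx\le\bx'$ coordinate-wise. For the two input channels, take $(1,0)$ and $(0,0)$. Multiplication by a weight $w$ scales the pair by $|w|$, and swaps it if $w<0$. The pairs add under sums. Shifts, $\ReLU$ and $\MP$ preserve the inequality. The same therefore holds for the output $f$. If $F$ is neither non-decreasing nor non-increasing, then $F(\bx')-F(\bx)$ takes both values $1$ and $-1$ on ordered pairs. Hence $\cost(f)\ge2$, and the norm is at least $2$ by Lemma~\ref{lem:cost}. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We use two standard facts \citep[see, e.g.,][]{Vershynin2018}. By the Sudakov--Fernique inequality, a centred Gaussian process with smaller $L^2$ increments than another has a smaller expected supremum. By Gaussian concentration, if $Z_1,\dots,Z_r$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, then
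\begin{align}
\bbE\max_jZ_j\le\max_j\bbE Z_j+\lambda\sqrt{2\log r}.\label{eq:conc}
\end{align}

Lemma~\ref{lem:cost} remains valid in the enlarged model. We may thus assume that $B=1$ and that every layer has norm at most one, so all channels are bounded by $\lambda$. Let $\calH_l$ be the set of all possible channels in layer $l$, viewed as functions of $z=(\bx,s)$. We allow a dummy position $s$ at which they all vanish. With independent standard Gaussian variables $g_i$, put
\begin{align}
\gamma_l=\sup_{j\ge1}\ \sup_{z_1,\dots,z_j}\ \frac1{\sqrt j}\,\bbE\sup_{u\in\calH_l}\sum_{i=1}^jg_iu(z_i).
\end{align}
By \eqref{eq:conc}, $\gamma_0\le\lambda\sqrt{2\log2}$.

Before the activation, a channel of a convolutional layer lies in the convex hull of $18$ signed shifts of $\calH_{l-1}$. The activation does not increase increments. Hence $\gamma_l\le\gamma_{l-1}+\lambda\sqrt{2\log18}$.

For $a,a'\in\bbR^k$,
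\[
\Big|\max_ia_i-\max_ia_i'\Big|^2\le\sum_{i=1}^k|a_i-a_i'|^2,\qquad
\bigg|\frac1k\sum_{i=1}^k(a_i-a_i')\bigg|^2\le\frac1k\sum_{i=1}^k|a_i-a'_i|^2.
\]
Compare a pooled process on $j$ windows with the process on their $jk$ entries, repeating entries if the windows have different sizes. This gives $\gamma_l\le\sqrt k\,\gamma_{l-1}$ for max pooling with windows of size at most $k$, and $\gamma_l\le\gamma_{l-1}$ for average pooling. Therefore $\gamma_{L-1}\le\lambda L\sqrt{2K\log18}$.

The output lies in the convex hull of at most $2D$ classes, one for each sign and position. By \eqref{eq:conc}, this adds $\lambda\sqrt{2\log(2D)}$. The output class is symmetric, and a Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. The bound follows, since $\sqrt{\pi\log18}<4$. \qed

\end{document}
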